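# A Short Proof of the Theorem on Greatest Partially Isomorphic Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirowatari and Arikawa showed that an atom of length $n$ has a greatest partially isomorphic generalization, computable in time $O(n^2)$. This paper gives a short proof by writing that generalization down. Call a term of the atom pendant if each of its proper subterms has only one parent, equal terms being identified. The greatest generalization replaces the outermost pendant terms by variables. The proof needs no unification, no least common generalizations and no analysis of a rewriting loop. The same description also yields their lattice theorem, with distributivity added, and their theorem on analogies for ground atoms.

## 1 Introduction

Reasoning by analogy transfers knowledge between two domains along a correspondence of their terms, and searching for that correspondence is expensive. To avoid the search, Hirowatari and Arikawa [5] introduced partially isomorphic generalizations (PIGs). Their main result, Theorem 3 of [5], is that the greatest PIG of an atom of length $n$ can be computed in time $O(n^2)$.

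Their proof has two parts. To show that a greatest PIG exists, they argue that PIGs are closed under Plotkin's least common generalization [7] and Robinson's unification [9], and so form a lattice. To compute it, they repeatedly search and rewrite the atom, charging the lengths of the tested terms against the length of the atom. We know of no other proof.

This paper replaces both parts by one observation: a replacement does not change the parents of the terms that remain. Whether a term can ever be replaced can therefore be read off the original atom. Existence becomes the fact that a set contains all its subsets, and the algorithm only has to identify equal subterms and inspect their parents. This argument uses no cited result.

The devices involved are familiar. Naming a variable after what it replaces comes from Plotkin [7] and Reynolds [8]. Numbering equal subterms through a table goes back to Ershov [3], and representing a distributive lattice by ideals goes back to Birkhoff [1]. A related replacement of "unconstrained" terms by new variables is used in satisfiability solvers; see Jonáš and Strejček [6].

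Sections 2 and 3 fix terminology. Section 4 contains the whole proof of the main theorem. Section 5 derives the other two theorems of [5], on which the main theorem no longer depends.

## 2 Analogical Reasoning

We recall the notion of analogy of Haraguchi and Arikawa [4], in the form used in [5]. It is needed only in Section 5. Function symbols have positive arity and are distinguished from constants.

**Definition 1** *Let $U_1$ and $U_2$ be the Herbrand universes of two logic programs, and let $\varphi\subseteq U_1\times U_2$ be finite. The relation $\varphi^+$ is generated by two rules:*

(a) *every pair of $\varphi$ is in $\varphi^+$;*

(b) *if $\langle t_i,s_i\rangle\in\varphi^+$ for $1\le i\le m$, and $f$ is an $m$-ary function symbol of either program, then $\langle f(t_1,\dots,t_m),f(s_1,\dots,s_m)\rangle\in\varphi^+$.*

*If $\varphi^+$ is a partial function, then $\varphi$ is an analogy. A ground atom $p(t_1,\dots,t_m)$ is then analogous under $\varphi$ to $p(\varphi^+(t_1),\dots,\varphi^+(t_m))$, whenever the latter is defined.*

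As in the proof of Theorem 2 of [5], only this syntactic relation is at issue, and not the truth of the atoms in the programs.

## 3 Generalization and instance of atoms

The notation $f(u_1,\dots,u_m)$ covers atoms, compound terms and, when $m=0$, constants. The $u_i$ are the *arguments*. A *position* is a path from the root of the syntax tree. The *length* of an expression counts its occurrences of constants, variables and function symbols. An operation on a symbol or an index takes unit time.

We write $\beta\le\gamma$ if $\beta=\gamma\theta$ for a substitution $\theta$. Then $\beta$ is an *instance* of $\gamma$, and $\gamma$ is a *generalization* of $\beta$. Atoms that are instances of each other are *variants*, written $\beta\simeq\gamma$. They differ only in the names of their variables. As in [5], generalizations are considered up to variants.

The next two operations are needed only in Section 5. The *greatest common instance* $\beta\sqcap\gamma$, when it exists, is obtained by applying a most general unifier to variants of $\beta$ and $\gamma$ with no common variable [8, 9]. For atoms with the same predicate symbol, the *least common generalization* $\beta\sqcup\gamma$ is given by the following recursion [7, 8]:

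$$f(u_1,\dots,u_m)\sqcup f(v_1,\dots,v_m)=f(u_1\sqcup v_1,\dots,u_m\sqcup v_m),$$

and $u\sqcup v=Z_{u,v}$ in every other case, where distinct pairs receive distinct variables.

## 4 Partially Isomorphic Generalization

For a term $t$ occurring in an atom $\beta$, let $\beta[t]$ be the result of putting one new variable in place of all occurrences of $t$.

**Definition 2** ([5]) *A term $t$ of $\beta$ is replaceable if $t=f(Y_1,\dots,Y_m)$, where $m\ge0$ and the $Y_i$ are variables, not necessarily distinct, none of which occurs in $\beta[t]$. In this case $\beta\to\gamma$ for every variant $\gamma$ of $\beta[t]$.*

*A PIG of $\alpha$ is an atom $\beta$ reached from $\alpha$ in zero or more steps, written $\alpha\to^*\beta$. A PIG $\gamma$ of $\alpha$ is greatest if $\beta\to^*\gamma$ for every PIG $\beta$ of $\alpha$.*

Fix an atom $\alpha$. Let $T$ be the set of terms occurring in it, and $V\subseteq T$ the set of its variables. A *parent* of $s\in T$ is a member of $T\cup\{\alpha\}$ that has $s$ as an argument. Parents are expressions rather than occurrences, so equal parents count once.

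**Definition 3** *A term $t\in T$ is pendant if each proper subterm of $t$ has exactly one parent. Let $R$ be the set of pendant terms. An ideal is a set $I$ with $V\subseteq I\subseteq R$ that contains the arguments of all its members.*

Directly from the definition,

$$t\in R\iff\text{every argument of $t$ is in $R$ and has $t$ as its only parent.}\tag{1}$$

In particular, variables and constants are pendant, $V$ is the least ideal, and $R$ is the greatest.

Choose distinct variables $X_t$ for $t\in T$, with $X_t=t$ for $t\in V$. For an ideal $I$ and $u\in T\cup\{\alpha\}$, put

$$u_I=\begin{cases}X_u&\text{if }u\in I,\\ f\bigl((u_1)_I,\dots,(u_m)_I\bigr)&\text{if }u=f(u_1,\dots,u_m)\notin I.\end{cases}$$

Thus $\alpha_I$ replaces the outermost occurrences of members of $I$ by variables, and $\alpha_V=\alpha$. The map $u\mapsto u_I$ is injective, because the substitution $\{X_t:=t\mid t\in T\}$ undoes it.

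**Example 1** *Take $\alpha=p(f(X),g(a,f(X),Y),b,h(c,Z,c),a)$ from Example 3 of [5]. Only $a$ and $f(X)$ have more than one parent. So every term except $g(a,f(X),Y)$ is pendant, and $\alpha_R\simeq p(A,g(B,A,Y),C,D,B)$.*

Call $s\in T$ *visible* for $I$ if it has a parent outside $I$. Every member of $T\setminus I$ is visible, since $I$ is closed under arguments. The next lemma says that a term keeps all of its occurrences or none.

**Lemma 1** *Let $I$ be an ideal. The terms occurring in $\alpha_I$ are the $s_I$ with $s$ visible. For visible $s$, the positions of $s_I$ in $\alpha_I$ are exactly the positions of $s$ in $\alpha$.*

Proof. An occurrence of $s$ is lost in forming $\alpha_I$ exactly when it lies strictly inside an occurrence of a member of $I$. Since $I$ is closed under arguments, this means that the parent immediately above it is in $I$. But a parent in $I$ is pendant, and so is the only parent of $s$. Hence all occurrences of $s$ are kept if $s$ is visible, and none otherwise. Each kept occurrence becomes $s_I$, and by injectivity no other term does. □

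We can now list all the PIGs.

**Proposition 1** *Up to variants, the PIGs of $\alpha$ are the atoms $\alpha_I$ with $I$ an ideal. For ideals $I\subseteq J$, we have $\alpha_I\to^*\alpha_J$.*

Proof. We determine the steps that start from $\alpha_I$. By Lemma 1, its terms of the form $f(Y_1,\dots,Y_m)$ are the $t_I$ such that $t\in T\setminus I$ has all its arguments in $I$.

Take such a $t$ and an argument $s$ of $t$. Both are visible, so $t_I$ and $X_s$ occupy the positions that $t$ and $s$ occupy in $\alpha$. Thus $X_s$ is absent from $\alpha_I[t_I]$ exactly when $t$ is the only parent of $s$. By (1), $t_I$ is replaceable exactly when $t\in R$, that is, when $I\cup\{t\}$ is an ideal. Replacing it by $X_t$ then gives $\alpha_{I\cup\{t\}}$.

So a step amounts to enlarging an ideal by one element. As $\alpha=\alpha_V$, every PIG is a variant of some $\alpha_I$. Conversely, let $I\subseteq J$ be ideals. Adding the members of $J\setminus I$ to $I$, shortest first, passes only through ideals. Hence $\alpha_I\to^*\alpha_J$. The case $I=V$ shows that $\alpha_J$ is a PIG. □

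The algorithm in Figure 1 computes $\alpha_R$.

```
input:  an atom α
output: the greatest PIG of α

1. Visit the positions of α, arguments first. At each position,
   form the row (f, k1, ..., km) from its symbol and the numbers
   of its arguments. Look the row up in a table, appending it if
   absent, and give the position the number of that row.
2. In one pass over the table, find the numbers that appear as
   arguments in exactly one row.
3. In table order, mark each row, except that of α, all of whose
   arguments are marked and were found in step 2.
4. Copy α from the root. At a position whose number k is marked,
   write the variable X_k and do not descend.
```

Figure 1: Reading off the greatest PIG.

This gives the main theorem, Theorem 3 of [5], together with the existence statement that it presupposes.

**Theorem 1** *Every atom $\alpha$ has a greatest PIG, namely $\alpha_R$. If $\alpha$ has length $n$, this PIG can be computed in time $O(n^2)$.*

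Proof. The ideal $R$ contains every ideal, so $\alpha_R$ is a greatest PIG by Proposition 1.

By induction, step 1 gives two positions the same number exactly when they carry the same expression. The rows therefore represent $T\cup\{\alpha\}$, with arguments before parents. Step 2 finds the terms with one parent, step 3 marks $R$ by (1), and step 4 writes a variant of $\alpha_R$.

The table holds at most $n+1$ symbols and $n$ argument numbers. Each of the $n+1$ lookups thus takes time $O(n)$ by a plain scan. All the remaining work takes time $O(n)$. □

Only step 1 is quadratic, and its task is to share equal subtrees. For an ordered tree with $N$ nodes, labelled by integers of size $O(N)$, this can be done in time $O(N)$ on a random access machine by the algorithm of Downey, Sethi and Tarjan [2]. With symbols so encoded, the bound in Theorem 1 improves to $O(n)$.

## 5 The PIG lattice and analogies

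Unions and intersections of ideals are ideals. The next theorem identifies these operations with $\sqcup$ and $\sqcap$, and so contains Theorem 1 of [5].

**Theorem 2** *For ideals $I$ and $J$, the conditions $I\subseteq J$, $\alpha_I\to^*\alpha_J$ and $\alpha_I\le\alpha_J$ are equivalent. Moreover,*

$$\alpha_I\sqcup\alpha_J\simeq\alpha_{I\cup J},\qquad \alpha_I\sqcap\alpha_J\simeq\alpha_{I\cap J}.$$

*Hence the PIGs of $\alpha$, up to variants, form a distributive lattice with order $\to^*$, join $\sqcup$ and meet $\sqcap$.*

Proof. The first condition implies the second by Proposition 1. The second implies the third, since each step is undone by a substitution. Suppose $\alpha_I\le\alpha_J$, and take a position in $\alpha$ of some $t\in T\setminus J$. By Lemma 1, $\alpha_J$ has a non-variable term there, and hence so does its instance $\alpha_I$. That term is $t_I$, so $t\notin I$. Thus $I\subseteq J$.

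For the join, follow the recursion for $u_I\sqcup u_J$, starting from $u=\alpha$. If $u\notin I\cup J$, it copies the leading symbol of $u$ and descends to the arguments. If $u\in I\cup J$, it returns the variable $Z_{u_I,u_J}$. By injectivity these variables are distinct for distinct $u$, so the result is a variant of $\alpha_{I\cup J}$.

For the meet, put $K=I\cap J$. Then $\alpha_K$ is a common instance of $\alpha_I$ and $\alpha_J$. Let $\delta$ be any common instance.

- If $t\in T\setminus K$, say $t\notin I$, then $\alpha_I$ has the leading symbol of $t$ at every position of $t$ in $\alpha$. So does $\delta$. Thus $\delta$ agrees with $\alpha_K$ on all the non-variable symbols of $\alpha_K$.
- If $X_s$ occurs in $\alpha_K$, then $s$ has a parent outside $K$, say outside $I$. By Lemma 1, $\alpha_I$ has $s_I$ at every position of $s$ in $\alpha$. So $\delta$ has one and the same term $d_s$ at all these positions.

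Therefore the substitution $\{X_s:=d_s\}$ sends $\alpha_K$ to $\delta$, and $\alpha_K$ is the greatest common instance. □

Since $|T|\le n$, the lattice has at most $2^n$ elements, which is Proposition 5 of [5].

Finally we recover Theorem 2 of [5]. The pairing below is the one used there, and we verify it from the description of $\alpha_R$.

**Theorem 3** *Let $\alpha$ be a ground atom with arguments in $U_1$, and let $\beta$ be a ground instance of its greatest PIG with arguments in $U_2$. Then $\alpha$ is analogous to $\beta$ under some analogy.*

Proof. Write $\beta=\alpha_R\theta$. Let $D$ be the set of members of $R$ that are visible for $R$, and put

$$\varphi=\{\langle s,X_s\theta\rangle\mid s\in D\}.$$

A proper subterm of a pendant term has its only parent in $R$. So no member of $D$ is a proper subterm of another. On the other hand, every term in the domain of $\varphi^+$ has a subterm in $D$. Hence rule (b) never produces a pair whose first component is in $D$.

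A term in $D$ therefore has exactly one partner in $\varphi^+$. Any other term obtains partners only through rule (b), and has at most one by induction on its length. Thus $\varphi$ is an analogy.

We claim that $\varphi^+(u)=u_R\theta$ for every $u$ visible for $R$. If $u\in R$, this is the definition of $\varphi$. Otherwise $u$ is a compound term whose arguments are visible, and the claim follows by induction and rule (b). The arguments of $\alpha$ are visible, so $\varphi^+$ sends them to those of $\beta$. □

## 6 Conclusion

The PIGs of an atom correspond to the ideals of its pendant terms, and a replacement step adds one term to an ideal. This gives the existence of the greatest PIG and the quadratic bound directly from the definition. It also describes PIGs without reference to rewriting, and so supplies a declarative definition of the kind that the conclusion of [5] lists as further work.
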